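# Plausible GMM: A Short Proof of the Gaussian Mixture Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plausible GMM places a prior on the amount by which moment conditions fail. Its main theorem, due to Chernozhukov, Hansen, Kong and Wang, approximates the quasi-posterior by a Gaussian mixture in the total variation of moments norm, allowing the numbers of parameters and moments to grow. We give a short, elementary proof that keeps their growth conditions and covers moments of every order. One pointwise bound controls the entire tail, so no Gaussian integral has to be evaluated. The original proof relies on two conditions that the printed theorem omits. We state them and show by example that the theorem is false without either one. We also treat priors that have no density.

## 1. Introduction

Moment restrictions in economics are often credible without being exact. Building on Conley et al. (2012) and Chernozhukov and Hong (2003), Chernozhukov, Hansen, Kong and Wang (2026), henceforth CHKW, replace the restriction $m(\theta)=0$ by $m(\theta)=\mu$ and give $\mu$ a proper prior. The pair $(\theta,\mu)$ is then only partially identified, and the quasi-posterior need not be approximately Gaussian. The central result of CHKW, their Theorem 2, approximates it by a mixture over $\mu$ of Gaussian laws for $\theta$.

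Their proof is the only one we know. It splits the linearized moment by a weighted projection and computes the conditional and marginal laws of the mixture. It then bounds truncated Gaussian moments and treats three tail regions separately. Along the way it uses four supplementary lemmas and Gaussian inequalities from Spokoiny and Panov (2019).

In this paper, we show that these calculations can be avoided. Outside one local set, both unnormalized densities lie below a single exponential envelope, whose integral is negligible even against a crude lower bound on the normalizing constant. Inside the set, their ratio is uniformly close to one. The argument needs only Taylor's formula, the triangle inequality and elementary volume bounds.

The printed theorem needs a correction. One step of its proof takes the distance from $\mu$ to the set of plausible values as a lower bound for the moment residual. The same step applies the eigenvalue bound for the population weighting matrix to the sample weighting matrix. Neither property follows from the printed assumptions, and the conclusion can fail without either one. We list both as Assumption 6. With them, we obtain the full conclusion under the original rates.

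The ingredients of our proof are classical. Separating local, intermediate and distant parameter values is the usual route to a Bernstein–von Mises theorem. See Chernozhukov and Hong (2003) for quasi-posteriors and Belloni and Chernozhukov (2009) for increasing dimension. Bounding a normalizing constant by the prior mass of a small ball is standard in posterior contraction theory (Ghosal et al., 2000). CHKW use this device for one tail region in their Lemma SA.4, which is the closest antecedent of our argument. Our contribution is to make it handle the whole tail. The final comparison of normalized densities is a standard stability estimate, as in Sprungk (2020). Related approximations appear in Hwang (1980), for measures concentrating on a manifold, and in Spokoiny (2023), who obtains Gaussian mixtures under conditional concavity. We use no theorem from these papers.

Section 2 describes the setting and the idea of the proof. Section 3 states the results, Section 4 concludes, and Section 5 contains the proofs. The Supplemental Appendix examines the added conditions and is not needed for the proofs.

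## 2. The Approach: Main Ideas

### 2.1. The quasi-posterior and its approximation

We observe $Z_1,\dots,Z_T$. For $\theta\in\Theta\subset\mathbb R^k$ and a moment function $g$ with values in $\mathbb R^q$, $q\ge k$, let
$$m(\theta)=\mathbb E[g(Z_t,\theta)],\qquad \widehat m(\theta)=\frac1T\sum_{t=1}^Tg(Z_t,\theta),\qquad \xi(\theta)=\sqrt T\big(\widehat m(\theta)-m(\theta)\big).$$
Let $G(\theta)$ be the Jacobian of $m$. Let $\widehat W_T(\theta)$ be a positive definite weighting matrix with population counterpart $W(\theta)$. Under the prior, $\theta$ has density $\pi(\theta)$ and $\mu$ is drawn independently from a probability measure $\Pi$ on $\mathcal M\subset\mathbb R^q$.

For $\mu$ in a set $\Gamma\subseteq\mathcal M$ of plausible values, the equation $m(\theta)=\mu$ has a unique solution $\theta(\mu)$. For any $\mu\in\mathcal M$, let $\nu(\mu)$ be the nearest point of $\Gamma$. Write $\theta_\mu=\theta(\nu(\mu))$, $G_\mu=G(\theta_\mu)$ and $W_\mu=W(\theta_\mu)$, and put
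$$x=\sqrt T(\theta-\theta_\mu),\qquad d=\sqrt T(\mu-\nu(\mu)),\qquad D=\sqrt T(m(\theta)-\mu),\qquad H=G_\mu x-d.$$
Thus $D$ is the scaled moment residual and $H$ is its linearization. Define
$$f=\pi(\theta)\exp\Big\{-\tfrac12\|D+\xi(\theta)\|^2_{\widehat W_T(\theta)}\Big\},\qquad n=\pi(\theta_\mu)\exp\Big\{-\tfrac12\|H+\xi(\theta_\mu)\|^2_{W_\mu}-\|d\|\Big\},\tag{1}$$
where $\|v\|_A^2=v^\top Av$.

Unless another measure is shown, integrals are with respect to $d\theta\,\Pi(d\mu)$ on $\Theta\times\mathcal M$. With $z_f=\int f$ and $z_n=\int n$, the quasi-posterior and its approximation are
$$p_T=f/z_f,\qquad N_T=n/z_n.$$
Given $\mu$, the law of $\theta$ under $N_T$ is Gaussian, restricted to $\Theta$. The total variation of moments distance is
$$\|p_T-N_T\|_{TVM(\kappa)}=\int w\,|p_T-N_T|,\qquad w=1+\|x\|^\kappa.$$

These are the objects studied by CHKW. In their notation, $H=\sqrt T\,h$, $n=\exp(-V_T/2)$, and the remainder is $R_T=\log(f/n)$. We have only moved the prior for $\mu$ into the reference measure.

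### 2.2. Why a crude tail bound suffices

The prior mass near a single plausible pair gives $z_f\ge e^{-Cq\log T}$. Where $\|x\|+\|d\|$ exceeds a multiple of $\sqrt{kq}\log T$, both $f$ and $n$ are at most $Ce^{-cq(\log T)^2}$. The extra logarithm absorbs every volume factor and every polynomial weight. We therefore never need to know how either law distributes its mass over $\mu$.

## 3. Theoretical results

### 3.1. Notation

The model, the priors and the dimensions may depend on $T$. The order $\kappa\ge0$ is fixed. The letters $c$ and $C$ denote positive constants that may change from line to line and may depend on $\kappa$. No constant depends on $T$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$. The abbreviation w.p.a.1 means with probability approaching one. As in CHKW, let
$$\varepsilon\asymp q\log T,\qquad B_\varepsilon=\{(\theta,\mu):\|H\|\le\varepsilon,\ \|d\|\le\varepsilon\}.$$

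### 3.2. Gaussian mixture approximation

The first five assumptions are the parts of the CHKW hypotheses that we use.

**Assumption 1** (Plausible values; CHKW Assumption 1 and Section 4.4). *$\Theta$ is compact and convex, and $\Gamma$ is nonempty. Each $\theta(\mu)$, $\mu\in\Gamma$, is interior to $\Theta$. Each $\mu\in\mathcal M$ has a unique nearest point $\nu(\mu)$ in $\Gamma$.*

**Assumption 2** (Smoothness; CHKW Assumption 6). *On $\Theta$, the singular values of $G(\theta)$ lie in $[c,C]$, the eigenvalues of $W(\theta)$ lie in $[c/k,C]$, and $\|G(\theta)-G(\theta')\|\le C\|\theta-\theta'\|$. Moreover, $\sup_\Theta\|\xi\|=O_p(\sqrt q)$.*

**Assumption 3** (Prior; CHKW Assumption 7).

*(i) $0<\pi(\theta)\le C$ on $\Theta$. There are $\mu_0\in\Gamma$ and a constant $\delta>0$ such that $\pi(\theta)\ge C^{-k}$ on the ball of radius $\delta$ about $\theta_0=\theta(\mu_0)$, and*
$$\Pi(\|\mu-\mu_0\|<t)\ge c(t/C)^q\qquad\text{for }0<t\le\delta.$$

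*(ii) $\Pi$ has a Lebesgue density, which is at most $C$ on $\mathcal M\setminus\Gamma$.*

As in the proof of CHKW's Lemma SA.4, the ball about the interior point $\theta_0$ is a Euclidean ball contained in $\Theta$.

**Assumption 4** (Remainder; CHKW Assumption 8).

*(i)*
$$\sup_{B_\varepsilon}\frac{T|R_T|}{\|H\|^2+k(\log T)^2}=O_p(a_T),\qquad a_T=\frac{\sqrt k(\log T)^2}{\sqrt T}\vee\frac{q}{\sqrt{kT}}.$$

*(ii) For some $C_0\in(1/2,1)$, w.p.a.1, everywhere outside $B_\varepsilon$,*
$$R_T\le-C_0\varepsilon\|H\|_{W_\mu}+\tfrac12C_0\varepsilon^2+\tfrac12\|H\|_{W_\mu}^2+\|d\|.\tag{2}$$

**Assumption 5** (Dimensions; CHKW Assumption 9).
$$\frac{k^{(\kappa\vee2)+1}(\log T)^{2(\kappa\vee2)+4}}{T}\to0,\qquad\frac{q^{5/2}(\log T)^2}{k\sqrt T}\to0.$$

The last assumption contains the two conditions that CHKW leave implicit.

**Assumption 6** (Residuals and sample weights).

*(i) $\|\mu-\nu(\mu)\|\le C\|\mu-m(\theta)\|$ for all $\mu\in\mathcal M$ and $\theta\in\Theta$. Equivalently, $\|d\|\le C\|D\|$.*

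*(ii) W.p.a.1, the eigenvalues of $\widehat W_T(\theta)$ lie in $[c/k,C]$ for all $\theta\in\Theta$.*

Both enter at the end of the proof of CHKW's Lemma SA.4, where the quasi-likelihood is bounded by $e^{-c\varepsilon^2/k}$ on a region with $\|d\|>\varepsilon/2$. Examples I and II in Section SA.2 show that neither can be dropped.

Part (i) holds if $\Gamma=\mathcal M$, or if $\Gamma$ contains the image of the interior of $\Theta$. Part (ii) follows from CHKW's condition $\|\widehat W_T-W\|=o_p(1)$, read uniformly in $\theta$, when $k$ is bounded or $W\ge cI$. In general it follows from the rate in their Assumption OM.2(iii), which is $o_p(1/k)$. Section SA.1 shows that both parts are automatic in a fixed model with closed $\mathcal M$ and $\Gamma=\mathcal M\cap m(\Theta)$.

**Theorem 1** (CHKW, Theorem 2). *Let $0\le\kappa<\infty$. Under Assumptions 1–6,*
$$\|p_T-N_T\|_{TVM(\kappa)}\to_p0.$$

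*Proof.* See Appendix 5.1. ∎

### 3.3. Priors without a density

CHKW state their theorem for a prior density, but their discussion also allows a point mass. Our argument applies to any probability measure $\Pi$. Let $J_\mu=G_\mu^\top W_\mu G_\mu$, and let
$$b_\mu=\sqrt T\,\big\|J_\mu^{-1/2}G_\mu^\top W_\mu(\widehat m(\theta_\mu)-\mu)\big\|$$
be the length of the standardized score.

**Theorem 2.** *Suppose Assumptions 1–6 hold, except for Assumption 3(ii). Then $\|p_T-N_T\|_{TVM(\kappa)}\to_p0$ in each of the following cases:*

*(a) $q\lesssim k$;*

*(b) $\kappa\le2$;*

*(c) $\sup\{b_\mu:\|d\|\le\varepsilon\}=O_p(\sqrt k)$.*

*Proof.* See Appendix 5.2. ∎

When $\mathcal M=\Gamma$, condition (c) is the score bound that CHKW use in proving their Lemma SA.1. For $\mathcal M=\{\mu_0\}$, i.i.d. data and efficient weighting, it holds because $\mathbb E[b_{\mu_0}^2]=k$. Example III shows that the conclusion can fail for a point mass when none of (a)–(c) holds.

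## 4. Conclusion

The Gaussian mixture approximation for plausible GMM follows from one tail envelope and one bound on prior mass. Theorem 1 requires no calculation with the conditional Gaussian laws. In applications where the model changes with the sample size, Assumption 6 should be checked along with the published conditions.

## 5. Appendix: Proofs

### 5.1. Proof of Theorem 1

Since $k\le q$, the second condition in Assumption 5 gives
$$qa_T\to0,\qquad\text{and hence}\qquad q\sqrt k(\log T)^2=o(\sqrt T).\tag{3}$$
Put
$$\rho=\|x\|+\|d\|,\qquad s=c_0\sqrt{kq}\,\log T,\qquad B=\{\rho\le s\}.$$
Because $\|H\|\le C\rho$, we can fix $c_0>0$ so that $s\le\varepsilon$ and $B\subseteq B_\varepsilon$. Assumption 4(i) and (3) then give
$$r:=\sup_B|R_T|=O_p\Big(\frac{a_Tkq(\log T)^2}{T}\Big)=o_p\Big(\frac{k(\log T)^2}{T}\Big).\tag{4}$$

Take $T$ large. We work on the event where Assumptions 4(ii) and 6(ii) hold, $r\le1/10$, and $\sup_\Theta\|\xi\|^2\le q\log T$. Its probability tends to one. On this event $\sup_\Theta\|\xi\|=o(s)$, so (1) and the eigenvalue bounds give
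$$f\le Ce^{-c\|D\|^2/k}\ \text{ where }\|D\|\gtrsim s,\qquad n\le Ce^{-c\|H\|^2/k}\ \text{ where }\|H\|\gtrsim s.\tag{5}$$

**Step 1: the envelope.** We claim that
$$f+n\le C\exp\{-cq(\log T)^2-c\|x\|\}\qquad\text{outside }B.\tag{6}$$
Since $G_\mu x=H+d$, Assumptions 2 and 6(i) give
$$\rho\lesssim\|H\|+\|d\|\lesssim\|H\|+\|D\|.\tag{7}$$

Suppose first that $\|x\|\le\gamma\sqrt T$, where $\gamma>0$ is a small constant. Taylor's formula on the convex set $\Theta$ gives
$$\|D-H\|\le C\|x\|^2/\sqrt T\le C\gamma\rho.$$
By (7), we can fix $\gamma$ so that both $\|D\|$ and $\|H\|$ are at least $c\rho$. Then $f+n\le Ce^{-c\rho^2/k}$ by (5). This proves (6), because $\rho^2/k$ is at least $s^2/k=c_0^2q(\log T)^2$ and also at least $s\|x\|/k\ge\|x\|$.

Suppose now that $\|x\|>\gamma\sqrt T$. By (3), $\|x\|\ge q(\log T)^2\ge k$, so it suffices to show that $f+n\le Ce^{-c\|x\|}$. By (7), one of two cases occurs.

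- *$\|d\|\ge c\|x\|$.* The factor $e^{-\|d\|}$ in (1) bounds $n$. Since $\|D\|\ge c\|d\|$, (5) bounds $f$.

- *$\|H\|\ge c\|x\|$.* Here (5) bounds $n$. By (3), $\|H\|>\varepsilon$ and $\|H\|_{W_\mu}\ge c\|x\|/\sqrt k\ge2\varepsilon$. Substitute (2) in $\log f=\log n+R_T$. The terms $\|d\|$ and $\frac12\|H\|^2_{W_\mu}$ cancel. Since $\|\xi(\theta_\mu)\|_{W_\mu}\le\varepsilon/8$ and $C_0>1/2$, we obtain
$$\log f\le C+\Big(\|\xi(\theta_\mu)\|_{W_\mu}-\tfrac34C_0\varepsilon\Big)\|H\|_{W_\mu}\le C-\tfrac14\varepsilon\|H\|_{W_\mu}\le C-c\|x\|.$$

This proves (6).

**Step 2: the tail is negligible.** Consider the set where $\|\theta-\theta_0\|<T^{-1/2}$ and $\|\mu-\mu_0\|<T^{-1/2}$. There $\|D\|\le C$, so $f\ge C^{-k}e^{-Cq\log T}$. The ball in $\theta$ contains a cube of side $1/T$, and the ball in $\mu$ has prior mass at least $c(C\sqrt T)^{-q}$. Hence
$$z_f\ge e^{-Cq\log T}.$$

For each $\mu$, the inequality $\|x\|\ge k^{-1/2}\sum_j|x_j|$ gives
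$$\int_\Theta we^{-c\|x\|}\,d\theta\le CT^{-k/2}\int_{\mathbb R^k}e^{-c\|x\|/2}\,dx\le C(Ck/T)^{k/2}\le C.$$
Since $\Pi$ is a probability measure, (6) now yields
$$\tau:=\frac1{z_f}\int_{B^c}w(f+n)\le Ce^{Cq\log T-cq(\log T)^2}.\tag{8}$$
Thus $\tau$ vanishes faster than every power of $T$.

**Step 3: normalization.** Splitting $\int|n-f|$ over $B$ and $B^c$ gives
$$|z_n/z_f-1|\le e^r-1+\tau\le\tfrac12.$$
On $B$, we have $p_T/N_T=e^{R_T}z_n/z_f$, so $|p_T-N_T|\le C(r+\tau)N_T$. The contribution of $B^c$ to the norm is at most $\int_{B^c}w(p_T+N_T)\le2\tau$. Put
$$M_\kappa=\int_BwN_T\le1+s^\kappa.$$
Since $s\le T$, (8) gives $\tau M_\kappa\to0$. Therefore
$$\|p_T-N_T\|_{TVM(\kappa)}\le CrM_\kappa+o(1).\tag{9}$$

**Step 4: the rate.** Assumption 3 implies $q\lesssim k$. Indeed, if $q>k$, then $\Gamma$ lies in a Lipschitz image of a subset of $\mathbb R^k$ and is Lebesgue null. The density of $\Pi$ is then at most $C$ almost everywhere, so
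$$c(\delta/C)^q\le\Pi(\|\mu-\mu_0\|<\delta)\le C\omega_q\delta^q,$$
where $\omega_q$ is the volume of the unit ball in $\mathbb R^q$. Since $\omega_q^{1/q}\to0$, this bounds $q$. Thus, for each $T$, either $q=k$ or $q\le C$.

It follows that $s\lesssim k\log T$. By (4) and the first condition in Assumption 5,
$$rM_\kappa=o_p\Big(\frac{k^{\kappa+1}(\log T)^{\kappa+2}}{T}\Big)=o_p(1).\tag{10}$$
Together with (9), this proves the theorem. ∎

**Remark 1.** The factor $T$ in Assumption 4(i) is as printed in CHKW and as used in their proof. We use it only in (4). Without it, $r=O_p(a_Ts^2)$, and the same argument gives convergence whenever $a_Ts^{\kappa+2}\to0$. This covers every $\kappa$ in fixed dimension.

**Remark 2.** The factor $e^{-\|d\|}$ in $n$ makes Assumption 4(i) restrictive when $q>k$. For $g(Z_t,\theta)=G\theta-Z_t$, constant weights $\widehat W_T=W$ and a flat $\pi(\theta)$, it gives $R_T=\|d\|$. The factor can be removed if $\nu(\mu)$ is a nearest point of $m(\Theta)$. The first-order condition at $\theta_\mu$ then gives $G_\mu^\top d=0$, so $\|H\|\ge c\|x\|$ everywhere and the first bulleted case is not needed. Under this condition, both theorems also hold with $\|d\|$ deleted from (1) and (2).

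### 5.2. Proof of Theorem 2

Steps 1–3 did not use Assumption 3(ii). By (9), it suffices to show that $rM_\kappa=o_p(1)$. In case (a), (10) applies as before.

In case (b), $M_\kappa\le1+s^2$, so (4) gives $rM_\kappa=o_p(k^2q(\log T)^4/T)$. This is $o_p(1)$ by Assumption 5, because $k^2q\le q^5/k^2$.

In case (c), we use a familiar dilation argument from convex geometry. Fix $\mu$, and write $J=J_\mu$ and $b=b_\mu$. Under $N_T$, the conditional density of $x$ is proportional to $e^{-U(x)}$ on $K=\sqrt T(\Theta-\theta_\mu)$, where
$$U(x)=\tfrac12\|x\|_J^2+v^\top x,\qquad \|J^{-1/2}v\|=b.$$
We have
$$U(x)-U(x/2)\ge\tfrac38\|x\|_J^2-\tfrac12b\|x\|_J\ge\tfrac14\|x\|_J^2-\tfrac12b^2.$$
The set $K$ is convex and contains zero, so $K/2\subseteq K$. Therefore
$$\int_Ke^{\|x\|_J^2/4-U(x)}\,dx\le e^{b^2/2}\int_Ke^{-U(x/2)}\,dx\le2^{k+b^2}\int_Ke^{-U(x)}\,dx.$$
By Jensen's inequality, $\exp\{\|x\|_J^2/(4(k+b^2))\}$ has conditional mean at most $2$. Since $\|x\|^2\le Ck\|x\|_J^2$, the conditional mean of $w$ is at most $C\{k(k+b^2)\}^{\kappa/2}$. On $B$ we have $\|d\|\le\varepsilon$, so $M_\kappa=O_p(k^\kappa)$ and (10) holds again. ∎

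## Supplemental Appendix

### SA.1. Verification of Assumption 6 in a fixed model

Suppose that the model does not depend on $T$, that $\mathcal M$ is closed, and that $\Gamma=\mathcal M\cap m(\Theta)$. Suppose also that Assumptions 1, 2 and 4(i) hold and that $\sup_\Theta\|\widehat W_T-W\|=o_p(1)$. Assumption 6(ii) is then immediate.

For Assumption 6(i), suppose there are $\mu_j\in\mathcal M\setminus\Gamma$ whose distances $\delta_j$ from $\Gamma$ tend to zero. Along $T_j=\lceil\delta_j^{-2}\rceil$, the pair $(\theta_{\mu_j},\mu_j)$ has $\|d\|\to1$ and eventually lies in $B_\varepsilon$. At this pair, (1) gives $R_T=\|d\|+o_p(1)$, contradicting Assumption 4(i).

Hence $\mathcal M\setminus\Gamma$ is closed. It is disjoint from the compact set $m(\Theta)$, so $\|\mu-m(\theta)\|\ge c$ for $\mu\in\mathcal M\setminus\Gamma$. For such $\mu$,
$$\|\mu-\nu(\mu)\|\le\|\mu-m(\theta)\|+\operatorname{diam}m(\Theta)\le C\|\mu-m(\theta)\|.$$
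For $\mu\in\Gamma$, the left side is zero.

### SA.2. Examples

In each example the $Z_t$ are i.i.d. standard Gaussian, $\pi(\theta)$ is uniform, $m$ is linear and $W$ is constant. The conditions of CHKW that we did not restate also hold. These are bounded coordinatewise second moments, Lipschitz continuity of $W$ and $\pi(\theta)$, positivity of the prior on $\mathcal M$, and consistency of $\widehat W_T$.

Only Assumption 4 needs a calculation. Completing the square shows that the right side of (2) is always at least
$$\|d\|+\tfrac12C_0(1-C_0)\varepsilon^2.\tag{11}$$

**Example I** (Assumption 6(i) cannot be dropped). Let $k=q=1$, $g=\theta-Z_t$, $W=\widehat W_T=1$ and $\Theta=[-2,2]$. Let $\Pi$ be uniform on $\mathcal M=[-1,1]\cup[2+1/T,3]$, and take $\Gamma=\mathcal M\cap m(\Theta)=[-1,1]$. Then $R_T=|d|$. This vanishes on $B_\varepsilon$ for large $T$, and (2) holds by (11).

On the event $|\xi|\le1$, which has fixed positive probability, $z_f\asymp z_n\asymp T^{-1/2}$. Consider the square
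$$2-T^{-1/2}\le\theta\le2,\qquad 2+T^{-1/2}\le\mu\le2+2T^{-1/2}.$$
On it, $f\ge c$, $n\le e^{-\sqrt T}$ and $|x|\ge\sqrt T/2$. It contributes at least $cT^{(\kappa-1)/2}$ to the norm, so the conclusion fails for every $\kappa\ge1$. The same calculation applies to the fixed, nonclosed set $\mathcal M=[-1,1]\cup(2,3]$.

**Example II** (Assumption 6(ii) cannot be dropped). Let $k=q=\lceil\log T\rceil$, $g=\theta-Z_t$ and $\Theta=[-1,1]^k$. Let $\Pi$ be uniform on $\mathcal M=\Gamma=\{\|\mu\|\le T^{-1/2}\}$, and take $W=I/k$. Put $\widehat W_T=I/T$ on the shell
$$A=\{2\varepsilon\le\sqrt T\|\theta\|\le3\varepsilon\},$$
and $\widehat W_T=W$ elsewhere. Then $\sup_\Theta\|\widehat W_T-W\|\le1/k\to0$.

W.p.a.1, $\|\xi\|\le\varepsilon/2$. Outside $A$, $R_T=0$. On $A$, we have $\|H\|>\varepsilon$ and $\varepsilon\le\|H+\xi\|\le4\varepsilon$, so $R_T\le8\varepsilon^2/k$. Assumption 4 follows from (11).

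Fix $\mu$ and integrate $f/\pi(\theta)$ in $x$. The complement of $A$ contributes at most $(Ck)^{k/2}$. The shell contains a cube of side $\varepsilon/\sqrt k$, so it contributes at least $\frac12(\varepsilon/\sqrt k)^k$. Since $\varepsilon/k\to\infty$, $p_T(A)\to_p1$.

Under $N_T$, given $\mu$, the vector $H+\xi$ has law $\mathcal N(0,kI)$ conditioned on a set containing the ball of radius $\varepsilon$ about zero. Markov's inequality gives $N_T(A)\lesssim k^2/\varepsilon^2\to0$. The conclusion fails even for $\kappa=0$.

**Example III** (A point mass with many moments). Let $k=1$, $q=\lfloor T^{1/6}\rfloor$, $\Theta=[-1,1]$ and $\mathcal M=\Gamma=\{0\}$. With scalar $Z_t$, take
$$g=(\theta/\sqrt q-Z_t)(1,\dots,1)^\top,\qquad W=I,\qquad\widehat W_T=(1+T^{-2})I.$$
Assumptions 5 and 6 hold for every $\kappa$. Put $\zeta=T^{-1/2}\sum_tZ_t$ and $y=x-\sqrt q\,\zeta$. Then $R_T=-y^2/(2T^2)\le0$, and $\sup_{B_\varepsilon}T|R_T|=O_p(\varepsilon^2/T)=o_p(a_T)$. Thus Assumption 4 holds.

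On the event $1\le|\zeta|\le2$, truncation to $\Theta$ changes the normalizing constants by a factor $1+O(e^{-cT})$. For $|y|\le1/2$, we therefore have
$$\frac{p_T}{N_T}=1+\frac{1-y^2}{2T^2}+O(T^{-4}),\qquad|x|\ge\frac{\sqrt q}{2}.$$
This interval has $N_T$-mass at least $c$. The norm is thus at least $cT^{-2}q^{\kappa/2}$, which diverges for $\kappa>24$.
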